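# A Short Proof of Minimax Optimality for the Probability Flow ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Li (2025) showed that a discretized probability flow ODE, driven by a soft-thresholded kernel score estimator, learns a subgaussian $\beta$-Hölder density ($\beta\le2$) at the rate $n^{-\beta/(d+2\beta)}$ in total variation, up to logarithmic factors. We give a short, self-contained proof of their theorem for the same algorithm under the same assumptions, with a smaller logarithmic factor. The proof compares the sampler with the kernel density estimator rather than with the population forward process. A one-sided inequality controls each step, and the derivative of the threshold drops out of it because of its sign. No bound on the score estimation error or the Jacobian estimation error is needed.

## 1 Introduction

A diffusion model turns Gaussian noise into a sample by following the scores of noisy versions of the target distribution. The probability flow ODE (Song et al., 2021) does this deterministically. When the scores are learned from $n$ observations and the ODE is discretized, one would like to know how far the output is from the target.

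### 1.1 End-to-end sampling guarantees

Minimax or near-minimax rates for stochastic samplers were obtained by Oko et al. (2023), Zhang et al. (2024) and Dou et al. (2024). Cai and Li (2025, Theorem 1) obtained a near-minimax rate for a deterministic sampler, with discretization included. Their proof has two substantial parts.

- *Sampling.* Density ratios are tracked along typical trajectories of the sampler, by adapting the convergence theory of Li, Wei, Chi and Chen (2024). The resulting bound involves the errors of the estimated score and of its Jacobian.
- *Estimation.* Both errors are bounded at every noise level. This uses scalar and matrix Bernstein inequalities, derivative bounds for the threshold function, and separate arguments in regions of high and low population density.

Later work has streamlined the first part (see Section 1.3). But any convergence bound expressed through errors relative to the population score leaves the second part in place. This suggests a question:

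> *Can the end-to-end guarantee be proved without estimating the population score?*

### 1.2 This paper

We show that it can. Let $\widehat p_t$ be the Gaussian kernel density estimator (KDE) with kernel variance $t$. The proof rests on three observations.

- Given the data, $(\widehat p_t)_{t>0}$ is itself a forward diffusion. The algorithm uses its *exact* score wherever $\widehat p_t$ exceeds the threshold.
- To compare one step of the algorithm with this diffusion in total variation, only a *lower* bound on the Jacobian determinant of the step is required. Differentiating the threshold adds a positive semidefinite matrix, which can be discarded.
- Inside a ball, the $\widehat p_t$-mass of the thresholded region is at most the threshold times the volume. This holds for every data set, so no concentration inequality for $\widehat p_t$ is required.

The output is therefore close to a KDE, and the classical bias–variance calculation finishes the proof. We use only textbook facts, such as the change-of-variables formula and the inequalities of Jensen, Cauchy–Schwarz and Pinsker.

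### 1.3 Other related work

**Diffusions and kernel estimators.** Li, Chen and Li (2024) showed that the reverse SDE with the unregularized empirical score essentially samples from a Gaussian KDE. Kunkel and Trabs (2025) used the link with KDEs to derive near-optimal Wasserstein rates for flow matching. Our choice of reference process follows this viewpoint. The threshold-times-volume bound appears, for the population density, in Wibisono et al. (2024) and Cai and Li (2025). The $L^1$ analysis of KDEs is classical (Devroye and Györfi, 1985).

**Convergence theory.** The general technique behind our one-step bound is not new. Li, Wei, Chi and Chen (2024) write the one-step density ratio as a posterior expectation, and Tang and Yan (2025) work with a one-sided bound on such a ratio. Liang et al. (2025) use a one-step recursion in total variation for deterministic samplers. Zhou et al. (2026) combine such a recursion with a one-sided change of variables for flow matching. Closest to our calculation, Aghapour and Bayraktar (2026) bound the log-ratio from below at every point, using Jensen's inequality and a log-determinant estimate.

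Our contribution is to run this calculation on the empirical diffusion with the threshold included, which eliminates the estimation part of the proof. Cai and Li already noticed the sign of the threshold term and used it to show that the update is invertible. Here it also replaces their Jacobian error analysis.

### 1.4 Notation and organization

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|B|$ for volume, $J_f$ for the Jacobian of $f$, and $\varphi_t$ for the density of $\mathcal N(0,tI_d)$. Laws and their densities share a symbol, $T_\#P$ is the image of $P$ under $T$, and $\mathsf{TV}(P,Q)=\sup_A\{P(A)-Q(A)\}$. Constants hidden by $\lesssim$ depend only on $(d,\beta,L,\sigma)$.

**Organization.** Sections 2 and 3 give the setting and the theorem. Section 4 derives the theorem from three propositions and two lemmas, all proved in full in the appendices. Section 5 discusses the scope of the method.

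## 2 Problem formulation

### 2.1 Preliminaries

Let $X^{(1)},\dots,X^{(n)}$, $n\ge2$, be i.i.d. with density $p^\star$ on $\mathbb R^d$, and set
$$
\widehat p_t(x)=\frac1n\sum_{i=1}^n\varphi_t(x-X^{(i)}),\qquad t>0 .
$$

**Empirical forward process.** Take an index $I$ uniform on $\{1,\dots,n\}$ and $W\sim\mathcal N(0,I_d)$, independent of each other and of the data. Put
$$
Z=X^{(I)},\qquad U_t=Z+\sqrt t\,W .
$$
Unconditionally, $Z\sim p^\star$. Given the data, $U_t$ has density $\widehat p_t$. We write $\widehat{\mathbb E}$ for expectation given the data.

### 2.2 Assumptions

Both assumptions are those of Cai and Li (2025).

**Assumption 1 (Subgaussian target).** For $X\sim p^\star$ and every unit vector $\theta$, we have $\mathbb E\exp\big((\theta^\top X/\sigma)^2\big)\le2$.

**Assumption 2 (Hölder smooth target).** Let $\ell$ be the largest integer strictly below $\beta$. The density $p^\star$ is $\ell$ times differentiable, and
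$$
|\partial^sp^\star(x)-\partial^sp^\star(x')|\le L\|x-x'\|^{\beta-\ell}
$$
for all $x,x'$ and all multi-indices $s$ with $|s|\le\ell$.

Throughout, $0<\beta\le2$ and
$$
r=n^{-\frac{\beta}{d+2\beta}},\qquad \tau=n^{-\frac2{d+2\beta}},\qquad\text{so that}\qquad \tau^{\beta/2}=r,\quad \frac1{n\tau^{d/2}}=r^2 . \tag{1}
$$

## 3 Results

### 3.1 Algorithm

We recall Algorithm 1 of Cai and Li (2025), run with $K\ge2$ steps.

**Learning rates.** Fix constants $c_0\ge2/\beta$ and $c_1=\max\{5c_0,12\}$. With $\delta=c_1(\log K)/K$, define
$$
\bar\alpha_1=1-K^{-c_0},\qquad \bar\alpha_k=\bar\alpha_{k-1}-\delta\,\bar\alpha_{k-1}(1-\bar\alpha_{k-1})\quad(2\le k\le K). \tag{2}
$$
Set $\bar\alpha_0=1$, $\alpha_k=\bar\alpha_k/\bar\alpha_{k-1}$ and $t_k=(1-\bar\alpha_k)/\bar\alpha_k+\tau$.

**Score estimator.** Let
$$
\widehat s_t(x)=\psi\big(\widehat p_t(x);\eta_t\big)\,\nabla\log\widehat p_t(x),\qquad \eta_t=\frac{\log n}{n(2\pi t)^{d/2}} .
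$$
Here $\psi(u;\eta)$ is $0$ for $u\le\eta/2$ and $1$ for $u\ge\eta$. In between it equals $\big[1+\exp\big(\frac1v-\frac1{1-v}\big)\big]^{-1}$, where $v=2u/\eta-1$. This is the standard smooth step function. We use only that
$$
\psi(\cdot\,;\eta)\ \text{is } C^1,\ \text{nondecreasing, } [0,1]\text{-valued, and equal to }1\text{ on }[\eta,\infty). \tag{3}
$$

**Sampling process.** Draw $Y_K\sim\mathcal N(0,I_d)$ independently of the data, and iterate
$$
Y_{k-1}=\frac1{\sqrt{\alpha_k}}\Big(Y_k+\frac{1-\alpha_k}{2\sqrt{\bar\alpha_k}}\,\widehat s_{t_k}\big(Y_k/\sqrt{\bar\alpha_k}\big)\Big),\qquad k=K,\dots,2 . \tag{4}
$$
The output is $Y=Y_1/\sqrt{\alpha_1}$, and $p_Y$ denotes its law given the data. If $K$ is so small that (2) leaves $(0,1)$, the output may be defined arbitrarily.

### 3.2 Theoretical guarantees

**Theorem 1.** *Under Assumptions 1 and 2 with $\beta\le2$, for all $n,K\ge2$,*
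$$
\mathbb E\,\mathsf{TV}(p_Y,p^\star)\lesssim\Big(r+\frac1K\Big)(\log n)^{\frac d2}+\frac{c_1^2(\log K)^2}{K}+c_1r^2(\log n)^{\frac d2+2}\log K . \tag{5}
$$
*In particular, if $K\ge n^{\frac\beta{d+2\beta}}(\log K)^3$, then*
$$
\mathbb E\,\mathsf{TV}(p_Y,p^\star)\le C\,n^{-\frac\beta{d+2\beta}}\Big\{(\log n)^{\frac d2}+\log K\Big\}\le C'\,n^{-\frac\beta{d+2\beta}}(\log n)^{\frac{d+1}2}\log K, \tag{6}
$$
*where, for the fixed schedule constants, $C$ and $C'$ depend only on $(d,\beta,L,\sigma)$.*

- *The original theorem.* The last bound in (6) is Theorem 1 of Cai and Li (2025), over the same range of $K$. The middle bound is sharper.
- *Schedule constants.* Like Cai and Li, we treat $c_0,c_1$ as fixed, and (5) displays their role. They affect only lower-order terms. Once $n$ exceeds a threshold depending on $(c_0,d,\beta)$, the constants $C,C'$ can be taken independent of them.
- *Other thresholds.* The theorem also holds with hard thresholding, or with no thresholding. See Remark 1.

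## 4 Analysis

If $\delta>1/2$, the middle term of (5) equals $K\delta^2>1/2$, and (5) is trivial. We therefore assume $\delta\le1/2$ when proving (5).

### 4.1 Preparation

**Rescaling.** Put $V_k=Y_k/\sqrt{\bar\alpha_k}$ and $h_k=t_k-t_{k-1}=(1-\alpha_k)/\bar\alpha_k$. Dividing (4) by $\sqrt{\bar\alpha_{k-1}}$ gives
$$
V_{k-1}=T_k(V_k),\qquad T_k(x)=x+\frac{h_k}2\,\widehat s_{t_k}(x),\qquad Y=V_1 . \tag{7}
$$
We will compare $p_{V_k}$, the law of $V_k$ given the data, with $\widehat p_{t_k}$.

**Tails.** Convexity gives $e^{\|Z\|^2/(d\sigma^2)}\le\frac1d\sum_je^{Z_j^2/\sigma^2}$, and the right side has mean at most $2$. The same holds for $W$ with $\sigma$ replaced by $2$, because $\mathbb Ee^{W_j^2/4}=\sqrt2$. Set $R=\sqrt{2d\log n}$. Markov's inequality and $1+u\le e^u$ yield
$$
\mathbb P\{\|Z\|>\sigma R\}\le\frac2{n^2},\qquad \mathbb P\{\|W\|>2R\}\le\frac2{n^2},\qquad \mathbb E\|Z\|^2\le d\sigma^2 . \tag{8}
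$$

**Learning rates and initialization.** The next two routine facts have counterparts in Cai and Li (2025). They are proved in Appendix B.

**Lemma 1.** *We have $0<h_k\le\delta t_k$ for $2\le k\le K$. Moreover, $\tau\le t_1\le\tau+2K^{-2/\beta}$ and $\bar\alpha_K\le K^{-2}$.*

**Lemma 2.** *Under Assumption 1, $\mathbb E\,\mathsf{TV}(p_{V_K},\widehat p_{t_K})\lesssim1/K$.*

### 4.2 Step 1: Convergence guarantee for one step

The threshold enters the analysis only through
$$
\Delta_t=\widehat{\mathbb E}\Big[\|W\|^2\,\mathbb 1\{\widehat p_t(U_t)<\eta_t\}\Big].
$$
The following bound is the core of the proof (Appendix A.1).

**Proposition 1.** *Let $t>0$, $0<\varepsilon\le1/2$ and $T(x)=x+\frac{\varepsilon t}2\widehat s_t(x)$. For every data set,*
$$
\mathsf{TV}\big(T_\#\widehat p_t,\ \widehat p_{(1-\varepsilon)t}\big)\le3d^2\varepsilon^2+\frac\varepsilon2\,\Delta_t .
$$

### 4.3 Step 2: Mass below the threshold

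Up to logarithms, the mean of $\Delta_t$ is at most the *square* of the target rate (Appendix A.2).

**Proposition 2.** *Under Assumption 1, $\mathbb E\Delta_t\lesssim r^2(\log n)^{d/2+2}$ for every $t\ge\tau$.*

### 4.4 Step 3: Error of the kernel density estimator

Smoothness of the target is used only in the following standard estimate (Appendix A.3).

**Proposition 3.** *Under Assumptions 1 and 2, $\mathbb E\,\mathsf{TV}(\widehat p_t,p^\star)\lesssim(t^{\beta/2}+r)(\log n)^{d/2}$ for every $t\ge\tau$.*

### 4.5 Proof of Theorem 1

Fix the data. Applying the same map to two laws cannot increase their total variation distance. Hence (7) and the triangle inequality give
$$
\mathsf{TV}(p_{V_{k-1}},\widehat p_{t_{k-1}})\le\mathsf{TV}(p_{V_k},\widehat p_{t_k})+\mathsf{TV}\big((T_k)_\#\widehat p_{t_k},\widehat p_{t_{k-1}}\big).
$$
By Lemma 1, Proposition 1 applies with $t=t_k$ and $\varepsilon=h_k/t_k\le\delta$. It bounds the last term by $3d^2\delta^2+\delta\Delta_{t_k}/2$. Sum over $k$, take expectations, and apply Lemma 2 and Proposition 2:
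$$
\mathbb E\,\mathsf{TV}(p_Y,\widehat p_{t_1})\lesssim\frac1K+K\delta^2+K\delta\,r^2(\log n)^{d/2+2}. \tag{9}
$$
Since $\beta\le2$, Lemma 1 and (1) give $t_1^{\beta/2}\le r+2/K$. By Proposition 3,
$$
\mathbb E\,\mathsf{TV}(\widehat p_{t_1},p^\star)\lesssim(r+1/K)(\log n)^{d/2}.
$$
Adding this to (9) and using $K\delta=c_1\log K$ proves (5).

Now let $K\ge r^{-1}(\log K)^3$. Then $1/K\lesssim r$, and (5) becomes
$$
\mathbb E\,\mathsf{TV}(p_Y,p^\star)\lesssim r(\log n)^{d/2}+r\log K\,\Big[\frac{c_1^2}{(\log K)^2}+c_1r(\log n)^{d/2+2}\Big].
$$
The bracket is bounded. It even tends to zero as $n\to\infty$, uniformly in the admissible $K$, because $K\ge(\log2)^3/r$. This gives the first inequality in (6), and the second follows from $\log n,\log K\ge\log2$. ∎

**Remark 1 (Nonsmooth thresholds).** In (3), "$C^1$" may be weakened to "right-continuous". To see this, take a smooth probability density $\kappa$ supported in $(0,1)$ and set $\psi_j(u)=\int\psi(u+v/j;\eta_t)\kappa(v)\,dv$. Each $\psi_j$ satisfies (3), and $\psi_j\to\psi$ pointwise. The corresponding maps converge pointwise, so the images of $\widehat p_t$ converge weakly. The bound of Proposition 1 does not depend on $j$, and it passes to the limit because total variation is weakly lower semicontinuous. No other step uses smoothness of $\psi$. Theorem 1 therefore also holds for $\psi(u;\eta)=\mathbb 1\{u\ge\eta\}$. The choice $\psi\equiv1$ satisfies (3) directly.

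## 5 Discussion

Bound (9) explains the optimality of this sampler. When $K\ge r^{-1}(\log K)^3$ is polynomial in $n$, the output lies within $o(r)$ of a Gaussian KDE in expected total variation. The statistical regularization thus comes from the bandwidth parameter $\tau$, and the threshold has only a lower-order effect.

The argument relies on the estimator being the score of a Gaussian mixture, multiplied by a nondecreasing function of that mixture. It bypasses the intermediate results of Cai and Li on general score estimators and on score and Jacobian estimation, and it does not reprove them. Results of that kind remain relevant for neural estimators, and for the signed kernels used when $\beta>2$.

## A Proof of propositions

### A.1 Analysis for one step (proof of Proposition 1)

Fix the data. Given $U_t=x$, the index $I$ equals $i$ with probability $\varphi_t(x-X^{(i)})/(n\widehat p_t(x))$, and then $W=(x-X^{(i)})/\sqrt t$. Write $\mathbb E_x$ for expectation under this conditional law, and define the following functions of $x$:
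$$
m=\mathbb E_xW,\qquad \Sigma=\mathbb E_xWW^\top-mm^\top\succeq0,\qquad M=\mathbb E_x\|W\|^2=\|m\|^2+\operatorname{tr}\Sigma .
$$
Differentiating the finite sum $\widehat p_t$ gives Tweedie's identities
$$
\nabla\log\widehat p_t=-m/\sqrt t,\qquad \nabla^2\log\widehat p_t=(\Sigma-I_d)/t .
$$
Put $b=b(x)=\frac\varepsilon2\psi(\widehat p_t(x);\eta_t)\in[0,\varepsilon/2]$. Then $T(x)=x-b\sqrt t\,m$.

**The determinant.** Since $\psi'\ge0$ and $b\le1/4$,
$$
J_T=I_d+b(\Sigma-I_d)+\frac{\varepsilon t}2\,\psi'(\widehat p_t;\eta_t)\,\frac{\nabla\widehat p_t\nabla\widehat p_t^\top}{\widehat p_t}\ \succeq\ I_d+b(\Sigma-I_d)\ \succeq\ \tfrac34I_d .
$$
Hence $(T(x)-T(y))^\top(x-y)\ge\frac34\|x-y\|^2$, and $T$ is a $C^1$ diffeomorphism onto its image.

Let $\lambda_j\ge0$ be the eigenvalues of $\Sigma$, so that $\sum_j(\lambda_j-1)^2\le M^2+d$. The determinant is monotone on positive definite matrices, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Therefore
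$$
\log\det J_T\ge\sum_j\log\big(1+b(\lambda_j-1)\big)\ge b(\operatorname{tr}\Sigma-d)-\frac{\varepsilon^2}4(M^2+d). \tag{10}
$$

**The density ratio.** Given $U_t=x$, we have $x-Z=\sqrt t\,W$ and $T(x)-Z=\sqrt t\,(W-bm)$. Thus
$$
\frac{\widehat p_{(1-\varepsilon)t}(T(x))}{\widehat p_t(x)}=\mathbb E_x\frac{\varphi_{(1-\varepsilon)t}(T(x)-Z)}{\varphi_t(x-Z)}=(1-\varepsilon)^{-d/2}\,\mathbb E_x\exp\Big(\frac{\|W\|^2}2-\frac{\|W-bm\|^2}{2(1-\varepsilon)}\Big).
$$
Let $N=\mathbb E_x\|W-bm\|^2=M-(2b-b^2)\|m\|^2$, which lies in $[0,M]$. Apply Jensen's inequality, together with $-\log(1-\varepsilon)\ge\varepsilon$ and $(1-\varepsilon)^{-1}\le1+\varepsilon+2\varepsilon^2$:
$$
\begin{aligned}
\log\frac{\widehat p_{(1-\varepsilon)t}(T(x))}{\widehat p_t(x)}
&\ge\frac{d\varepsilon}2+\frac{M-N}2-\Big(\frac\varepsilon2+\varepsilon^2\Big)M\\
&\ge\frac\varepsilon2(d-M)+b\|m\|^2-\frac98\varepsilon^2M .
\end{aligned}\tag{11}
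$$
The last line uses $b^2\|m\|^2/2\le\varepsilon^2M/8$.

**Combining the bounds.** The first-order terms of (10) and (11) add up to $(\frac\varepsilon2-b)(d-M)$. This vanishes where $\widehat p_t\ge\eta_t$, and is at least $-\varepsilon M/2$ elsewhere. So at every $x$,
$$
\widehat p_{(1-\varepsilon)t}(T(x))\det J_T(x)\ge e^{-D(x)}\,\widehat p_t(x)\ge(1-D(x))\,\widehat p_t(x),
$$
where
$$
D=\varepsilon^2\Big(\frac98M+\frac{M^2+d}4\Big)+\frac\varepsilon2M\,\mathbb 1\{\widehat p_t<\eta_t\}\ \ge0 .
$$
For any Borel set $A$, a change of variables now gives
$$
\int_A\widehat p_{(1-\varepsilon)t}\ \ge\int_{T^{-1}(A)}\widehat p_{(1-\varepsilon)t}(T(x))\det J_T(x)\,dx\ \ge\ (T_\#\widehat p_t)(A)-\int D\,\widehat p_t .
$$
The total variation distance is therefore at most $\int D\,\widehat p_t$. By the tower property and Jensen's inequality,
$$
\int M\,\widehat p_t=d,\qquad \int M^2\,\widehat p_t\le\mathbb E\|W\|^4=d(d+2),\qquad \int M\,\mathbb 1\{\widehat p_t<\eta_t\}\,\widehat p_t=\Delta_t .
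$$
Hence $\int D\,\widehat p_t\le\varepsilon^2\big(\frac{d^2}4+\frac{15d}8\big)+\frac\varepsilon2\Delta_t\le3d^2\varepsilon^2+\frac\varepsilon2\Delta_t$. ∎

### A.2 Analysis for the threshold (proof of Proposition 2)

Let $G=\{\|Z\|\le\sigma R,\ \|W\|\le2R\}$, so that $\mathbb P(G^c)\le4/n^2$ by (8). On $G$, the point $U_t$ lies in the centered ball $B$ of radius $(\sigma+2\sqrt t)R$. Thus
$$
\|W\|^2\,\mathbb 1\{\widehat p_t(U_t)<\eta_t\}\le4R^2\,\mathbb 1\{U_t\in B,\ \widehat p_t(U_t)<\eta_t\}+\|W\|^2\,\mathbb 1_{G^c}.
$$
Given the data, $U_t$ has density $\widehat p_t$. The first indicator on the right therefore has conditional mean at most
$$
\eta_t|B|\lesssim\frac{\log n}n\Big(\frac\sigma{\sqrt t}+2\Big)^dR^d\lesssim r^2(\log n)^{d/2+1},
$$
where we used $t\ge\tau$, $\tau\le1$ and (1). By Cauchy–Schwarz, the last term has mean at most $2\sqrt{d(d+2)}/n\lesssim r^2$. Since $R^2=2d\log n$, the claim follows. ∎

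### A.3 Analysis for the kernel density estimator (proof of Proposition 3)

Let $B$ be the centered ball of radius $\sigma R$, so that $|B|\lesssim(\log n)^{d/2}$. Let $p_t=\mathbb E\widehat p_t=p^\star*\varphi_t$. By (8),
$$
\mathsf{TV}(\widehat p_t,p^\star)=\int(p^\star-\widehat p_t)_+\le\frac2{n^2}+\int_B|p^\star-p_t|+\int_B|p_t-\widehat p_t| .
$$

**Bias.** If $\beta\le1$, then $|p^\star(x+y)-p^\star(x)|\le L\|y\|^\beta$. If $1<\beta\le2$, the mean value theorem gives
$$
|p^\star(x+y)-p^\star(x)-y^\top\nabla p^\star(x)|\le\sqrt d\,L\|y\|^\beta .
$$
Take $y=\sqrt t\,W$ and average. The linear term has mean zero, so in both cases $|p_t(x)-p^\star(x)|\le\sqrt d\,L(dt)^{\beta/2}$. The first integral is thus $\lesssim t^{\beta/2}(\log n)^{d/2}$.

**Variance.** Since $\varphi_t\le(2\pi t)^{-d/2}$ and $t\ge\tau$,
$$
\operatorname{Var}\widehat p_t(x)\le\frac1n\,\mathbb E\,\varphi_t(x-X^{(1)})^2\le\frac{p_t(x)}{n(2\pi t)^{d/2}}\le r^2p_t(x).
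$$
By Cauchy–Schwarz, the second integral has mean at most $r\int_B\sqrt{p_t}\le r\sqrt{|B|}\lesssim r(\log n)^{d/4}$. Finally $2/n^2\le r$, and adding the three terms proves the claim. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

With $a=\bar\alpha_{k-1}$, recursion (2) reads
$$
\bar\alpha_k=a(1+\delta a-\delta),\qquad 1-\bar\alpha_k=(1-a)(1+\delta a).
$$
By induction, $\bar\alpha_k\in(0,1)$. The numbers $\rho_k=(1-\bar\alpha_k)/\bar\alpha_k=t_k-\tau$ then satisfy
$$
\frac{\rho_{k-1}}{\rho_k}=1-\frac\delta{1+\delta a}\in\Big[1-\delta,\ \frac1{1+\delta}\Big].
$$
This gives $0<h_k=\rho_k-\rho_{k-1}\le\delta\rho_k\le\delta t_k$.

Next, $c_0\ge2/\beta\ge1$ and $K\ge2$ imply $K^{-c_0}\le\rho_1\le2K^{-c_0}\le2K^{-2/\beta}$, which is the claim about $t_1$.

Finally, $\log(1+\delta)\ge\delta/2$ and $c_1/2-c_0\ge3c_1/10\ge3$, so
$$
\frac1{\bar\alpha_K}\ge\rho_K\ge K^{-c_0}(1+\delta)^{K-1}\ge\tfrac23K^{c_1/2-c_0}\ge\tfrac23K^3\ge K^2 . \qquad ∎
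$$

### B.2 Proof of Lemma 2

We have $V_K\sim\mathcal N(0,I_d/\bar\alpha_K)$ and $\bar\alpha_Kt_K=1-y$, where $y=(1-\tau)\bar\alpha_K\in[0,1/4]$. Since $-y-\log(1-y)\le y^2\le\bar\alpha_K$, every $z\in\mathbb R^d$ satisfies
$$
\mathsf{KL}\big(\mathcal N(z,t_KI_d)\,\big\|\,p_{V_K}\big)=\frac{\bar\alpha_K\|z\|^2}2+\frac d2\big(-y-\log(1-y)\big)\le\frac{\|z\|^2+d}{2K^2}.
$$
The law $\widehat p_{t_K}$ is the average of the laws $\mathcal N(X^{(i)},t_KI_d)$. Convexity of total variation, Pinsker's inequality $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$, and (8) give
$$
\mathbb E\,\mathsf{TV}(p_{V_K},\widehat p_{t_K})\le\frac{\mathbb E\sqrt{\|Z\|^2+d}}{2K}\le\frac{\sqrt{d(\sigma^2+1)}}{2K}. \qquad ∎
$$
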